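# The Minimax Thickness of Conformal Predictive Systems Under Feedback Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Jonkers and Ziegel construct CDF bands that contain a calibrated forecast under distributional shift. We determine how thin such bands can be under feedback covariate shift, where a known rule uses the sample to choose the test distribution. Suppose the likelihood ratio lies in $[1-\varepsilon,1+\varepsilon]$. For real-valued outcomes, the minimax expected thickness is $\varepsilon+O(1/n)$, so the bands cannot be made to tighten with the sample size. The weight-uncertainty envelope, which ignores the exact weights, is asymptotically optimal, including its constant. For binary outcomes, generalized conformal predictive systems with isotonic or auto-calibration still need thickness $\varepsilon$, but the minimax thickness is $\varepsilon^2+1/n$ up to logarithmic factors. The improvement rests on a bounded, almost unbiased estimator that replaces one missing binary label.

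## 1 Introduction

A predictive distribution is most useful when it is calibrated, but a single distribution fitted to finite data rarely is. Conformal predictive systems therefore return a band of CDFs with a calibrated member [2]. Generalized conformal predictive systems (GCPS) build such bands from any in-sample calibrated procedure [3]. The guarantee is informative only if the band is thin, and the thickness is read as a measure of epistemic uncertainty.

Jonkers and Ziegel [1] extend GCPS to arbitrary joint laws by using permutation weights. They also give wider envelopes for weights that are only known to lie in a box. Under ordinary covariate shift with bounded weights, these two constructions behave very differently. Known weights allow thickness $O(1/n)$, while a fixed box leaves a gap that does not close.

Their main application is biomolecular design, in which a fitted model decides which inputs are tested next. This is *feedback covariate shift* [4]. Their experiment fits the model on separate data, but their validity theorem also covers designs that use the calibration sample. The weights are then still known functions of the data, although they depend on the unseen response. We ask whether their bands, or any other valid bands, can tighten in this case.

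**Contributions.** Let $\varepsilon$ bound the deviation of the likelihood ratio from one.

(i) For real-valued outcomes, the minimax thickness converges to exactly $\varepsilon$. In the worst case, knowing the design is worth no more than knowing the box (Theorem 1).

(ii) For binary outcomes, the lower bound $\varepsilon$ persists for every GCPS with isotonic or auto-calibration, including weighted Venn–Abers predictors [1, 5] (Theorem 2).

(iii) A different kind of system attains $\varepsilon^2+1/n$ up to logarithmic factors for binary outcomes, and no system beats the order $\varepsilon^2+1/n$ (Theorem 3).

(iv) With $m$ held-out observations and real-valued outcomes, thickness of order $\varepsilon^2/(m+1)^2$ is unavoidable, however large the design sample is (Theorem 4).

## 2 Problem setup

**Data and goal.** The covariate space $\mathcal X$ is finite, as in sequence design, and carries a known source law $P_X$. No constant below depends on $|\mathcal X|$. The conditional law $K$ of the response given the covariate is unknown and unrestricted. We observe i.i.d. pairs $Z_i=(X_i,Y_i)\sim P_X\otimes K$ for $i\le n$.

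A *design* is a known function $v(x;z_{1:n})\ge 0$, symmetric in $z_{1:n}$, with $\sum_x P_X(x)v(x;z_{1:n})=1$. The test pair is drawn as
$$X_{n+1}\mid Z_{1:n}\sim v(\cdot\,;Z_{1:n})P_X,\qquad Y_{n+1}\mid Z_{1:n},X_{n+1}\sim K(X_{n+1}).$$
We write $\mathbb P,\mathbb E$ for this law and $\mathbb E^{\rm iid}$ for expectation when all pairs are i.i.d. The first law has density $v(X_{n+1};Z_{1:n})$ with respect to the second.

**Strength of the feedback.** A design has *strength* $\varepsilon\in(0,1)$ if $|v-1|\le\varepsilon$. Put $\Gamma=(1+\varepsilon)/(1-\varepsilon)$. Our hard feedback designs have the form
$$v=1+\varepsilon\hat\mu, \tag{1}$$
where $\hat\mu:\mathcal X\to\{\pm1\}$ is fitted to $Z_{1:n}$ and has mean zero under $P_X$. This is the exponential tilt $v\propto\exp(\lambda\hat\mu)$ of [1, Section 7], with $\varepsilon=\tanh\lambda$.

**Definition 1 (Valid predictive system).** A *predictive system* returns envelopes $0\le\Pi_\ell\le\Pi_u\le1$ computed from $Z_{1:n}$, $X_{n+1}$ and an independent random seed $U$. It may depend on $P_X$ and $v$ in any way. Its *thickness* is $\Delta=\sup_y\{\Pi_u(y)-\Pi_\ell(y)\}$.

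The system is *valid* if, for every $K$, there is a random CDF $F^\star$, possibly on an extended probability space, such that $\Pi_\ell\le F^\star\le\Pi_u$ almost surely and
$$\mathbb P\big(Y_{n+1}\le y\mid F^\star(y)\big)=F^\star(y)\qquad\text{for all }y. \tag{2}$$

This is the meaning of containment in [3, Remark 2.4]. Condition (2) is threshold calibration, which follows from isotonic calibration and from auto-calibration [6]. Our lower bounds use only (2), and our upper bounds achieve auto-calibration, that is, (2) with conditioning on all of $F^\star$. The results therefore hold for all three notions.

**Minimax thickness.** Define
$$T_n^{\mathbb R}(\varepsilon)=\sup_{\mathcal X,P_X,v}\ \inf_{\Pi\text{ valid}}\ \sup_K\ \mathbb E\Delta,$$
where $v$ ranges over designs of strength $\varepsilon$. Define $T_n^{\rm bin}(\varepsilon)$ in the same way with responses restricted to two fixed values. We code these as $\{\pm1\}$ or $\{0,1\}$, whichever is convenient.

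## 3 Real-valued predictive systems under feedback

**Theorem 1 (Known feedback weights are no better than a box).** For all $n\ge1$ and $\varepsilon\in(0,1)$,
$$\varepsilon\ \le\ T_n^{\mathbb R}(\varepsilon)\ \le\ \varepsilon+\frac{\Gamma}{n+1}.$$
More precisely:

(a) The weight-robust binning envelope of [1, Section 4.1], with one bin and weight bounds $1\pm\varepsilon$, is valid for every design of strength $\varepsilon$. Its thickness is at most $\varepsilon+\Gamma/(n+1)$.

(b) For every $\eta>0$ there is a design (1) for which every valid system satisfies
$$\mathbb E\big[\Pi_u(\tfrac12)-\Pi_\ell(\tfrac12)\big]\ge\varepsilon-\eta$$
when the responses are uniform on $[0,1]$ and independent of the covariates.

Thus the band must be thick even when the covariates carry no information and the design has no effect on the law of the response.

The proof uses Shamir's secret sharing [7] to construct two families of alternatives. In both, $n$ observations look like pure noise. In one family the design pushes the response down, and in the other it pushes the response up. Finite-field constructions were used earlier to hide the performance of a known learning algorithm [8].

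**Remark 1 (Approximate validity).** Part (b) uses only the identity $\mathbb EF^\star(\frac12)=\mathbb P(Y_{n+1}\le\frac12)$. Suppose this holds up to an error $b$, and containment holds with probability $1-\alpha$ as in [1, Theorem 2]. The same proof then gives $\varepsilon-2\alpha-2b-\eta$.

## 4 Binary predictive systems under feedback

The calibrated member of a GCPS is $G[P_{\widetilde\mu},X_{n+1}]$, where $G$ is a regression procedure and $\widetilde\mu$ is the permutation-weighted empirical law of $Z_{1:n+1}$ [1, Theorem 1]. Under feedback, the weights depend only on $v$ and the data (Appendix B). One formula therefore selects the calibrated member for every $K$. This property alone forces a thick band.

**Theorem 2 (Limit of generalized conformal predictive systems).** For all $n$ and $\varepsilon$, there is a design (1) with binary covariates and outcomes that has the following property. If a valid system has a calibrated member that is a function of $(Z_{1:n+1},U)$ not depending on $K$, then $\mathbb E\Delta\ge\varepsilon$ when the responses are fair coins. This applies to every GCPS whose procedure $G$ is in-sample isotonically calibrated or auto-calibrated.

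Validity does not require a single formula. Only the band is reported, so its calibrated member may depend on $K$. For real-valued outcomes, Theorem 1 shows that this freedom does not lower the limiting thickness. For binary outcomes it changes the order.

**Theorem 3 (Minimax thickness for binary outcomes).** There is an absolute constant $C$ such that, for all $n\ge1$ and $\varepsilon\in(0,1)$, with $d=\varepsilon^2+1/n$,
$$\frac{d}{100}\ \le\ T_n^{\rm bin}(\varepsilon)\ \le\ C\,d\,\log^2(e+1/d).$$

The upper bound gives exact calibration for every design of strength $\varepsilon$, without a stability assumption or held-out data.

### 4.1 Construction

The effect of the design on $\mathbb P(Y_{n+1}=1)$ is the mean of a function of $n+1$ observations. We have only $n$, and in general no unbiased estimator exists. An almost unbiased one always does.

**Proposition 1 (One missing label).** There is an absolute constant $C_0$ with the following property. For every $k\ge2$ and every $\Psi:(\mathcal X\times\{\pm1\})^{2k}\to[-1,1]$, there is a function $\widehat\Psi$ of $2k-1$ observations, determined by $\Psi$ and $P_X$, such that $|\widehat\Psi|\le3k$ and
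$$\big|\mathbb E^{\rm iid}\widehat\Psi-\mathbb E^{\rm iid}\Psi\big|\le C_0e^{-k/400}\qquad\text{for every }K.$$

We take $k$ of order $\log(1/\varepsilon)$ and use this estimator to correct the sample mean. The correction has size $O(k\varepsilon)$ and leaves a bias of $O(\varepsilon^2)$. Around the corrected mean we place a band that is usually narrow and occasionally wide. The wide cases leave enough room to restore exact calibration, at expected thickness $O(k^2\varepsilon^2)$.

**Remark 2 (Why the outcome space matters).** Consider two priors on binary $K$, and let $\mathrm{TV}_t$ be the total variation distance between the resulting laws of $t$ source observations. Applying Proposition 1 to the last $2k$ arguments of an optimal test gives
$$\mathrm{TV}_{n+1}\le3k\,\mathrm{TV}_n+C_0e^{-k/400},\qquad 2\le k\le (n+1)/2.$$
The real-valued construction in Theorem 1 has $\mathrm{TV}_n\approx0$ and $\mathrm{TV}_{n+1}\approx1$. For large $n$, binary labels cannot produce such a jump.

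## 5 Held-out calibration data in design problems

The experiment in [1] withholds calibration data from the design. Suppose the predictive system receives $m$ further source observations that $v$ does not use. Given $Z_{1:n}$, this is ordinary covariate shift, and one-bin conformal binning on the held-out data has thickness at most $\Gamma/(m+1)$. The next result limits what can be gained by also calibrating on the design sample.

**Theorem 4 (Held-out data).** Let $n\ge1$ and $m\ge0$. For outcomes taking an even number $q\ge2$ of values, the minimax thickness with $m$ held-out observations is at least
$$\frac{\varepsilon^2(1-1/q)^m}{50\,(q-1)^2}.$$
For real-valued outcomes it is at least $\varepsilon^2/\big(400(m+1)^2\big)$.

For fixed $\varepsilon$, the minimax thickness therefore tends to zero if and only if the number of held-out observations tends to infinity.

## 6 Conclusion

Feedback puts a floor under the thickness of calibrated predictive systems, even when the design is known exactly. For real-valued outcomes, the envelopes of [1] already reach this floor. For binary outcomes, the floor is quadratically lower up to logarithmic factors, and no GCPS reaches it for small $\varepsilon$.

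**Limitations.** Theorem 3 leaves a squared logarithm between its bounds, and Section 5 leaves a gap between $m^{-2}$ and $m^{-1}$. The lower bounds concern worst-case designs and say nothing about a particular stable learner. The system in Theorem 3 has large constants, is not shown to be computationally efficient, and does not aim for sharp forecasts. Finally, we do not treat probabilistic calibration alone. For outcomes in $\{0,1\}$, the CDF that equals an independent uniform variable on $[0,1)$ satisfies the version in [1, Theorem 1(i)] with zero thickness.

## Appendix overview

Appendix A discusses earlier work. Appendix B records the permutation weights under feedback. Appendix C contains the proofs.

## A Related work

Weighted conformal prediction was developed for covariate shift [9], feedback covariate shift [4] and general joint laws [10]. Together with [1], these works establish validity. Recent optimality results [11, 12, 13] concern the coverage or size of prediction sets under a shift that does not depend on the calibration data. We know of no earlier minimax bound on the thickness of predictive systems under feedback.

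The closest earlier idea is due to Gastpar et al. [8], who use linear functions over finite fields to show that the loss of a known algorithm can be impossible to estimate. Elder [14] uses error-correcting codes for a related purpose, and Luo and Barber [15] prove hardness results for black-box evaluation. Hardness of estimation does not by itself determine thickness. The examples in [8] include binary ones with constant estimation error, yet Theorem 3 shows that binary outcomes avoid the first-order cost $\varepsilon$.

Theorem 2 adapts the classical polynomial-degree argument for unbiased estimation [16]. Lemma 1 uses a Lipschitz test function to bound the distance to a calibrated forecast, as in [17]. Limits on sharp secret-sharing thresholds over small alphabets are known for threshold schemes [18] and for symmetric distributions on bits [19]. Proposition 1 is in the same spirit, with arbitrary dependence on covariates. Step B of its proof is a Johnson-type list-size bound.

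## B Permutation weights under feedback

Let $Z_{-i}$ be $Z_{1:n+1}$ without its $i$th entry. Put $v_i=v(X_i;Z_{-i})$ and $w_i=v_i/\sum_jv_j$, as in [4]. For bounded $g$ and bounded symmetric $\Phi$, exchangeability of the i.i.d. law gives
$$\mathbb E[\Phi(Z_{1:n+1})\,g(Z_{n+1})]=\mathbb E^{\rm iid}\Big[\frac{\Phi}{n+1}\sum_iv_i\,g(Z_i)\Big]=\mathbb E\Big[\Phi\sum_iw_i\,g(Z_i)\Big].$$
Hence $\sum_iw_i\delta_{Z_i}$ is the conditional law of $Z_{n+1}$ given the unordered sample. This holds with ties, and the weights do not involve $K$.

## C Proofs

### C.1 Proof of Theorem 1

**Part (a).** Let $F^\star(y)=\sum_iw_i1\{Y_i\le y\}$. By Appendix B this is a conditional CDF of $Y_{n+1}$, so it is auto-calibrated.

Put $j=\#\{i\le n:Y_i\le y\}$ and $\varphi(t)=\Gamma t/(1+(\Gamma-1)t)$. Since $v_i\in[1-\varepsilon,1+\varepsilon]$,
$$\varphi^{-1}\Big(\frac j{n+1}\Big)\le F^\star(y)\le\varphi\Big(\frac{j+1}{n+1}\Big).$$
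These bounds are the one-bin envelopes of [1]. The function $\varphi$ is $\Gamma$-Lipschitz on $[0,1]$, and for $t=(1+r)/2$,
$$\varphi(t)-\varphi^{-1}(t)=\varepsilon\,\frac{1-r^2}{1-\varepsilon^2r^2}\le\varepsilon.$$
This proves (a).

**Part (b), Step A (the design).** Let $\mathbb F$ be a field with $N=2^r>n$ elements, and put $\kappa=\binom{n+1}2/N$. Let $P_X$ be uniform on $\mathcal X=\mathbb F\times\{\pm1\}$. We call the first coordinate of a covariate its *index*. Fix $\chi:\mathbb F\to\{\pm1\}$ taking each value equally often.

For $y\in[0,1)$, put $B(y)=1$ if $y<\frac12$ and $B(y)=-1$ otherwise. Read the $Nr$ binary digits after the first as field elements $\xi_j(y)$, $j\in\mathbb F$. For other $y$, use the fractional part.

If the observed indices $i_1,\dots,i_n$ are distinct, let $\hat A_j$ be the polynomial of degree less than $n$ with $\hat A_j(i_t)=\xi_j(Y_t)$ for all $t\le n$, and set
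$$\hat\mu(j,\tau)=\tau\,\chi(\hat A_j(j)).$$
Otherwise set $\hat\mu(j,\tau)=\tau$. This rule is symmetric in the data and odd in $\tau$, so (1) is a design.

**Step B (the alternatives).** Let $s\in\{\pm1\}$, and let $A=(A_j)_{j\in\mathbb F}$ be independent uniformly random polynomials of degree less than $n$. Under $K_{s,A}$, the response at $(i,\tau)$ satisfies
$$B(Y)=s\tau\,\chi(A_i(i)),\qquad \xi_j(Y)=A_j(i)\quad\text{for all }j\ne i.$$
All its other digits, including those of $\xi_i(Y)$, are independent fair coins.

Condition on $n$ covariates with distinct indices. The values $A_j(i_t)$, for $j\in\mathbb F$ and $t\le n$, are independent and uniform, and each is used in exactly one place. After averaging over $A$, the responses are therefore i.i.d. uniform on $[0,1]$, for either $s$.

So the mixture law of $Z_{1:n}$ is within total variation distance $\kappa$ of the pure-noise law. The same holds for $(Z_{1:n},X_{n+1},U)$, because the last two components are generated from $Z_{1:n}$ by a common rule.

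**Step C (the effect of the design).** Fix $s$ and $A$. If all $n+1$ indices are distinct and the test index is $j$, then $\hat A_j=A_j$, and so $\hat\mu(X_{n+1})=sB(Y_{n+1})$. Also $\mathbb E^{\rm iid}B(Y_{n+1})=0$, because $\tau$ is uniform. Hence
$$\mathbb E[sB(Y_{n+1})]=\varepsilon\,\mathbb E^{\rm iid}[s\hat\mu(X_{n+1})B(Y_{n+1})]\ge\varepsilon(1-2\kappa).$$
By (2), $\mathbb EF^\star(\frac12)=\frac12(1+\mathbb EB(Y_{n+1}))$. Validity therefore gives
$$\mathbb E\,\Pi_u(\tfrac12)\ge\tfrac12+\tfrac\varepsilon2(1-2\kappa)\ \text{ under }K_{1,A},\qquad
\mathbb E\,\Pi_\ell(\tfrac12)\le\tfrac12-\tfrac\varepsilon2(1-2\kappa)\ \text{ under }K_{-1,A}.$$
Average over $A$ and pass to the pure-noise law, losing at most $\kappa$ in each inequality. The expected gap is at least $\varepsilon-4\kappa$. Taking $N$ large proves (b). ∎

### C.2 Proof of Theorem 2

Let $P_X$ be uniform on $\{\pm1\}$, code the outcomes as $\pm1$, and put $\hat\mu(x)=x\prod_{i\le n}X_iY_i$. For $r\in[-1,1]$, let $K_r$ have conditional mean $rx$, and write $\mathbb E_r$ for expectation under the resulting feedback law. Its density with respect to the case $r=0$ is $\prod_{i\le n+1}(1+rX_iY_i)$.

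Put $f=1-2F^\star(0)$. By (2),
$$\mathbb E_0\Big[(Y_{n+1}-f)\prod_{i=1}^{n+1}(1+rX_iY_i)\Big]=0\qquad\text{for all }r\in[-1,1].$$
Since $f$ does not depend on $r$, the left side is a polynomial in $r$. Its coefficient of $r^{n+1}$ vanishes, which gives
$$\mathbb E_0[f\,\hat\mu(X_{n+1})Y_{n+1}]=\mathbb E_0[\hat\mu(X_{n+1})]=\varepsilon.$$
Let $f^\pm$ be the values of $f$ when $Y_{n+1}$ is set to $\pm1$. At $r=0$, the test response is a fair coin independent of $(Z_{1:n},X_{n+1},U)$. Both forecasts therefore lie in the same band almost surely, so $|f^+-f^-|\le2\Delta$. Consequently
$$\varepsilon=\tfrac12\,\mathbb E_0[\hat\mu(X_{n+1})(f^+-f^-)]\le\mathbb E_0\Delta.\qquad∎$$

### C.3 Proof of Theorem 4 and of the lower bound in Theorem 3

Put $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise. Let $B=\operatorname{sgn}Y_{n+1}$, and let $O$ consist of $X_{n+1}$ and all observed pairs.

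**Lemma 1.** Draw $(K,a)$ from any prior with $a\in[-1,1]$, and then draw the data. Every valid system satisfies
$$4\,\mathbb E\Delta\ \ge\ \mathbb E[aB]-\tfrac14\,\mathbb E\big[\mathbb E[a+B\mid O]^2\big].$$

*Proof.* Fix $(K,a)$ and put $f=1-2F^\star(0)$. By (2), $\mathbb E[B\mid f]=f$, so $\mathbb E[(B-f)(a-f)]=0$. The observable quantity $\hat f=1-\Pi_\ell(0)-\Pi_u(0)$ satisfies $|\hat f-f|\le\Delta$. The map $t\mapsto(B-t)(a-t)$ is 4-Lipschitz on $[-1,1]$, so
$$4\,\mathbb E\Delta\ge\mathbb E[(B-\hat f)(a-\hat f)].$$
Average over the prior, condition on $(O,U)$, and use $\hat f^2-c\hat f\ge-c^2/4$ with $c=\mathbb E[a+B\mid O]$. ∎

**Step A (a random code).** Let $P_X$ be uniform on $\{1,\dots,N\}\times\{\pm1\}$. Put $\mathcal Y=\{\pm1,\dots,\pm q/2\}$ and $\theta=1-1/q$. For $l\le L$ and $j\le N$, draw $a_l\in\{\pm1\}$ and $e_l(j)\in\mathcal Y$ independently and uniformly. We call this collection the *code*.

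Under $K_l$, the response at $(j,\tau)$ is uniform on $\mathcal Y\setminus\{-\tau e_l(j)\}$. Its expected sign is
$$h_l(j,\tau)=\tau\operatorname{sgn}e_l(j)/(q-1).$$
Let $V'$ be the set of $l$ for which the $n$ design observations have positive probability under $K_l$. Let $V\subseteq V'$ be the corresponding set for all $n+m$ observations. For a fixed code, use the design (1) with
$$\hat\mu(j,\tau)=\tau\operatorname{sgn}S(j),\qquad S(j)=\sum_{l\in V'}a_l\operatorname{sgn}e_l(j).$$

Apply Lemma 1 to $(K_{l^*},a_{l^*})$, with $l^*$ uniform. The posterior of $l^*$ given $O$ is uniform on $V$, so
$$\mathbb E[a+B\mid O]=W:=\frac1{|V|}\sum_{l\in V}\big(a_l+h_l(X_{n+1})\big).$$
Since $\mathbb E^{\rm iid}[B\mid l^*]=0$ and $v\le2$, every valid system for this design satisfies
$$4\max_l\mathbb E_{K_l}\Delta\ \ge\ \mathbb E^{\rm iid}\big[\varepsilon\,a_{l^*}\hat\mu(X_{n+1})B-\tfrac12W^2\big]. \tag{3}$$

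**Step B (averaging over the code).** Condition on covariates whose $n+m+1$ indices are distinct. The probability of this event tends to one as $N\to\infty$, and the integrand in (3) is bounded.

Each $l\ne l^*$ independently belongs to $V'$ with probability $\theta^n$, and to $V$ with probability $\theta^{n+m}$. At the test index $j$, the signs $a_l$ and $\operatorname{sgn}e_l(j)$ are independent fair signs, independent of $(l^*,V,V')$. A sum of $t$ fair signs has mean absolute value at least $\sqrt{t/2}$ [20]. By symmetry among the members of $V'$,
$$\mathbb E^{\rm iid}[a_{l^*}\hat\mu B\mid l^*,V']=\frac{\mathbb E^{\rm iid}[\,|S(j)|\mid V']}{(q-1)|V'|}\ge\frac1{(q-1)\sqrt{2|V'|}}.$$
Independence of the signs also gives $\mathbb E^{\rm iid}[W^2\mid V]\le2/|V|$.

Put $M=L\theta^n$. By Jensen's inequality, $|V'|^{-1/2}$ has mean at least $(M+1)^{-1/2}$. The identity
$$\mathbb E\frac1{1+\mathrm{Bin}(L-1,t)}=\frac{1-(1-t)^L}{Lt}$$
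shows that $1/|V|$ has mean at most $1/(M\theta^m)$.

Let $\beta=\varepsilon\theta^m/(q-1)\le1$, and choose $L$ so that $8/\beta^2\le M\le8/\beta^2+1$. Then $M+1\le10/\beta^2$. Up to a term vanishing as $N\to\infty$, the average over codes of the right side of (3) is at least
$$\theta^{-m}\Big(\frac{\beta}{\sqrt{2(M+1)}}-\frac1M\Big)\ \ge\ \theta^{-m}\beta^2\Big(\frac1{\sqrt{20}}-\frac18\Big)\ >\ \frac{4\,\varepsilon^2\theta^m}{50(q-1)^2}.$$
For large $N$, some code therefore gives the first bound of Theorem 4. For the second, take $q=2(m+1)$, so that $\theta^m\ge\frac12$.

**Step C (the lower bound in Theorem 3).** The case $q=2$, $m=0$ gives $T_n^{\rm bin}(\varepsilon)\ge\varepsilon^2/50$.

Next take a single covariate value and $v\equiv1$, and let the mean $a$ of the $\pm1$ response be uniform on $[-1,1]$. Lemma 1 gives
$$4\,\mathbb E\Delta\ge\mathbb E\operatorname{Var}(a\mid O)=\frac{4}{6(n+2)}.$$
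Hence $T_n^{\rm bin}(\varepsilon)\ge1/(18n)$. The larger of the two bounds is at least $d/100$. ∎

### C.4 Proof of Proposition 1

A function of $2k$ observations that ignores one label can be replaced by a function of $2k-1$ observations with the same bound and the same mean. One averages the corresponding covariate over $P_X$ and relabels the other observations. All expectations in this proof are under the i.i.d. law.

**Step A (reduction to a parity).** A function bounded by one can be written as $\Phi_0+\Phi_1y_j$, where $\Phi_0,\Phi_1$ are bounded by one and ignore $y_j$. Applying this successively for $j=1,\dots,2k$ gives
$$\Psi=\sum_{j=1}^{2k}\Psi_j+\psi(x_{1:2k})\prod_{i=1}^{2k}y_i,$$
where $|\psi|\le1$, $|\Psi_j|\le1$, and $\Psi_j$ ignores $y_j$. The sum has an unbiased estimator bounded by $2k$. It remains to estimate the last term by a function bounded by $k$.

Write the two halves of the sample as $Z_{1:k}$ and $Z'_{1:k}$, with $Z'_k$ unavailable. Let $h(x)=\mathbb E[Y\mid X=x]$. For $\mathbf x\in\mathcal X^k$, put $\psi_{\mathbf x}=\psi(\mathbf x,\cdot)$. With $\mathbf X=X_{1:k}$ and inner products taken in $L^2(P_X)$ or $L^2(P_X^k)$, the target is
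$$\mathbb E\big[Y_1\cdots Y_k\,\langle\psi_{\mathbf X},h^{\otimes k}\rangle\big].$$

**Step B (a short list of relevant regression functions).** Put $\eta=(49/50)^k$. Call $g:\mathcal X\to[-1,1]$ *heavy* if
$$\mathbb E\langle\psi_{\mathbf X},g^{\otimes k}\rangle^2>2\eta.$$
Suppose $g_1,\dots,g_L$ are heavy and $|\langle g_a,g_b\rangle|\le49/50$ for $a\ne b$. The Gram matrix of the $g_a^{\otimes k}$ has diagonal entries at most one and off-diagonal entries at most $\eta$ in absolute value. Its operator norm is therefore at most $1+L\eta$. Since $\|\psi_{\mathbf x}\|\le1$,
$$2L\eta\le\mathbb E\sum_a\langle\psi_{\mathbf X},g_a^{\otimes k}\rangle^2\le1+L\eta,$$
so $L\le1/\eta$.

Take a maximal such family, possibly empty, and let $\mathcal L=\{\pm g_1,\dots,\pm g_L\}$. Every heavy $g$ satisfies $\langle g,c\rangle>49/50$ for some $c\in\mathcal L$. For $g$ outside the family this follows from maximality. For $g$ in the family it follows from $\|g\|^{2k}>2\eta$. The list depends only on $\psi$ and $P_X$.

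**Step C (estimation around a guess).** Fix $\mathbf x$ and $c\in\mathcal L$, and put $c_i=c(X_i')$. Telescoping gives
$$\prod_{i=1}^kY_i'=\prod_{i=1}^k(Y_i'-c_i)+\sum_{j=1}^k\ \prod_{i<j}(Y_i'-c_i)\cdot c_j\cdot\prod_{i>j}Y_i'. \tag{4}$$
Multiply by $\psi_{\mathbf x}(X'_{1:k})$. The $j$th summand ignores $Y_j'$. Average its $j$th covariate over $P_X$, insert $Z'_{1:k-1}$ into its other positions, and average over all $(k-1)!$ orders of insertion. Let $S_{\mathbf x,c}$ be the sum of these $k$ terms.

Put $\ell_i=|Y_i'-c_i|=1-Y_i'c_i$, and let $\bar\ell$ be the mean of $\ell_1,\dots,\ell_{k-1}$. By Maclaurin's inequality, the average product of $j-1$ of these numbers, with distinct indices, is at most $\bar\ell^{\,j-1}$. Hence
$$|S_{\mathbf x,c}|\le k\max(1,\bar\ell)^{k-1}.$$
The truncation $\widetilde S_{\mathbf x,c}=S_{\mathbf x,c}1\{\bar\ell\le1\}$ is thus bounded by $k$.

Let $r_c=\langle h,c\rangle$ and $\phi(t)=\cosh1+t\sinh1$. Convexity gives $\mathbb Ee^{\pm Yc(X)}\le\phi(\pm r_c)$. Using $t\le e^{t-1}$, the omitted product in (4) has mean absolute value at most $\phi(-r_c)^k$. The truncation changes the mean by at most
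$$k\,\mathbb Ee^{(k-1)(\bar\ell-1)}\le k\,\phi(-r_c)^{k-1}.$$
Since $\phi\ge1/e$ on $[-1,1]$,
$$\big|\mathbb E\widetilde S_{\mathbf x,c}-\langle\psi_{\mathbf x},h^{\otimes k}\rangle\big|\le4k\,\phi(-r_c)^k. \tag{5}$$

**Step D (choosing the guess).** Say that $c\in\mathcal L$ *passes* if $\sum_{i\le k}Y_ic(X_i)\ge0.9k$. Output $Y_1\cdots Y_k\,\widetilde S_{\mathbf X,\hat c}$, where $\hat c$ is the first element that passes. Output zero if none passes.

By Markov's inequality, $c$ passes with probability at most $e^{-0.9k}\phi(r_c)^k$. Also $\phi(r)\phi(-r)\le\cosh^21$. Condition on $Z_{1:k}$ and apply (5). The event that some element passes contributes a bias of at most
$$\sum_{c\in\mathcal L}4k\,e^{-0.9k}\big(\phi(r_c)\phi(-r_c)\big)^k\le8k\Big(\tfrac{50}{49}\,e^{-0.9}\cosh^21\Big)^k\le8k\,(0.99)^k.$$

The event that none passes contributes at most
$$\mathbb E\big[1\{\text{none passes}\}\,|\langle\psi_{\mathbf X},h^{\otimes k}\rangle|\big].$$
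If $h$ is not heavy, this is at most $\sqrt{2\eta}\le2(0.99)^k$. If $h$ is heavy, some $c$ has $r_c>0.98$, and Hoeffding's inequality bounds the term by $e^{-k(0.08)^2/2}$.

The total bias is at most $(8k+2)(0.99)^k+e^{-0.0032k}$, which is at most $C_0e^{-k/400}$ for an absolute constant $C_0$. ∎

### C.5 Proof of the upper bound in Theorem 3

Code the outcomes as $\{0,1\}$ and write $Y=Y_{n+1}$. A forecast is now a probability $f$ for the outcome one, and a band is an interval of such probabilities. Call $f$ *calibrated on* an event $E$ if $\mathbb E[(Y-f)g(f)1_E]=0$ for all bounded $g$. A forecast that is calibrated on each part of a finite partition is auto-calibrated. Put $b_t(1)=t$ and $b_t(0)=1-t$.

**Lemma 2 (Repair).** Let $E,R$ be disjoint events, and let $f$ be defined on $E$ with finitely many values in $[0,1]$. Suppose $\lambda>0$ satisfies, for all $t$ and $y$,

(i) $\mathbb P(E,f=t,Y=y)\le\lambda\,b_t(y)\,\mathbb P(E,f=t)$;

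(ii) $\lambda\,\mathbb E[b_f(y)1_E]\le\mathbb P(E\cup R,\,Y=y)$.

Then, with additional randomization, there are an event $R'\subseteq R$ and an extension of $f$ to $E\cup R'$ that takes no new values and is calibrated there. If (ii) is an equality for both $y$, one can take $R'=R$.

*Proof.* Let $\gamma(t,y)\ge0$ be the difference between the two sides of (i). By (ii), $\sum_t\gamma(t,y)\le\mathbb P(R,Y=y)$. On $R\cap\{Y=y\}$, assign the value $t$ with probability $\gamma(t,y)/\mathbb P(R,Y=y)$, and let $R'$ be the event that a value is assigned. On $E\cup R'$, the pair $(t,y)$ now has mass $\lambda b_t(y)\mathbb P(E,f=t)$, which proves calibration. Under equality in (ii), the assignment probabilities sum to one. ∎

If $d$ exceeds a small absolute constant, the band $[0,1]$ suffices. Otherwise we replace $\varepsilon$ by the larger strength $\sqrt d$. We may thus assume that $n\ge\varepsilon^{-2}$ and that $\varepsilon$ is small. Put
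$$k=\lceil400\log(1/\varepsilon)\rceil,\qquad\delta=(6k\varepsilon)^2.$$
We take $\varepsilon$ small enough that $2k\le n$, $\delta\le\frac14$ and $2C_0\varepsilon^2\le\delta$. We construct a valid system with $\mathbb E\Delta\le725\,\delta$, which proves the claim.

Let $p=\mathbb EY_1$, let $\bar Y$ be the sample mean, and let $p_n=\mathbb P(Y=1\mid Z_{1:n})$. Define
$$\nu=\min(p,1-p),\quad\hat\nu=\min(\bar Y,1-\bar Y),\quad\sigma=\sqrt{\delta(\nu+\delta)},\quad\hat\sigma=\sqrt{\delta(\hat\nu+\delta)}.$$
Both $\sigma$ and $\hat\sigma$ lie in $[\delta,1]$. Since $v-1$ has mean zero under $P_X$,
$$p_n-p=\mathbb E^{\rm iid}[(v-1)Y\mid Z_{1:n}]=\mathbb E^{\rm iid}[(v-1)(Y-1)\mid Z_{1:n}].$$
It follows that
$$|p_n-p|\le\varepsilon\nu\le\sigma,\qquad\min(p_n,1-p_n)\ge\nu/2. \tag{6}$$

**Step A (the centre).** Let $\bar y_{-i}$ be the mean of the $n$ labels other than $y_i$, and put
$$\Psi(z_{1:n+1})=\frac1{n+1}\sum_{i=1}^{n+1}\big(v(x_i;z_{-i})-1\big)(y_i-\bar y_{-i}).$$
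Then $\mathbb E^{\rm iid}\Psi=\mathbb Ep_n-p$. If $s$ of the labels equal one, then $\sum_i|y_i-\bar y_{-i}|=2s(n+1-s)/n$. Hence $|\Psi|\le2\varepsilon\min(s,n+1-s)/n$.

Fix the first $n+1-2k$ arguments at their observed values. As a function of the other $2k$ arguments, $|\Psi|$ has a maximum $M$ satisfying
$$M\le2\varepsilon(\hat\nu+2k/n)\le2\varepsilon(\hat\nu+\delta)\le2\varepsilon.$$
Apply Proposition 1 to $\Psi/M$, using the remaining $2k-1$ observations, and multiply the result by $M$. If $M=0$, use zero. Adding this estimate to $\bar Y$ gives a statistic $\hat p$ with
$$|\hat p-\bar Y|\le\sqrt\delta\,(\hat\nu+\delta)\le\hat\sigma,\qquad|\mathbb E[\hat p-p_n]|\le2C_0\varepsilon^2\le\delta. \tag{7}$$

**Step B (the band).** Let $U_1,U_2$ be independent uniform variables. If $U_1\le\delta$, report $[0,1]$. Otherwise clip $\hat p$ to $[0,1]$ and report all points of $[0,1]$ within the following radius of it:

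- $12\hat\sigma$ if $U_2\le30\delta/\hat\sigma$ (the *wide* band);
- $2\delta$ otherwise.

The expected length is at most $\delta+720\delta+4\delta=725\delta$. The reported band always includes the interval of radius $2\delta$.

It remains to find a calibrated member for each fixed $K$. If $\nu=0$, then $\bar Y=p$ and $|\hat p-p|\le\delta$, so the constant $p$ works. Assume from now on that $\nu>0$.

**Step C (typical samples).** Let $G=\{|\bar Y-p|\le\sigma/2\}$. We claim that
$$\mathbb P(G^c)\le\delta^2\nu/2. \tag{8}$$
Bernstein's inequality, together with $\sigma\le\nu+\delta$ and $n\delta\ge36k^2$, gives
$$\mathbb P(G^c)\le2\exp\Big(-\frac{n\sigma^2/4}{2\nu+\sigma/3}\Big)\le2e^{-3k^2}\le\delta^8/2.$$
This proves (8) when $\nu\ge\delta^6$. Otherwise suppose, by symmetry, that $p=\nu<\delta^6$. On $G^c$, the count $S=n\bar Y$ exceeds $n\delta/2\ge2$, so $S(S-1)\ge n^2\delta^2/8$. Markov's inequality gives $\mathbb P(G^c)\le8\nu^2/\delta^2\le\delta^2\nu/2$, as claimed.

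On $G$ we have $|\hat\sigma^2-\sigma^2|\le\delta\sigma/2\le\sigma^2/2$. Together with (7), this gives
$$\sigma/2\le\hat\sigma\le3\sigma/2,\qquad|\hat p-p|\le2\sigma.$$
Let $\beta=\mathbb E[p_n-\hat p\mid G]$. Since $|p_n-\hat p|\le2$ always, (7) and (8) give $|\beta|\le2\delta$. On $G$, the forecast $f_0=\hat p+\beta$ therefore satisfies
$$|f_0-p|\le4\sigma,\qquad|f_0-p_n|\le5\sigma,\qquad\mathbb E[f_0\mid G]=\mathbb P(Y=1\mid G). \tag{9}$$

**Step D (calibration on typical samples).** Put $H=G\cap\{U_1>\delta\}$ and $\pi=\min(1,20\delta/\sigma)$. On $R=H\cap\{U_2\le\pi\}$ the band is wide, because $\pi\le30\delta/\hat\sigma$. Its radius is at least $6\sigma$, so it contains
$$J=[p-4\sigma,\,p+4\sigma]\cap[0,1].$$

If $\pi=1$, then $R=H$. The constant $\mathbb P(Y=1\mid G)$ lies in $J$ by (6) and is calibrated on $H$.

If $\pi<1$, then $\sigma>20\delta$, so $\nu\ge\delta$ and $\sigma^2\le2\delta\nu$. Hence $\pi\nu/2\ge5\sigma$. By (6) and (9), on $G$,
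$$b_{f_0}(y)\ge b_{p_n}(y)-5\sigma\ge(1-\pi)\,b_{p_n}(y),\qquad y=0,1.$$
In particular $f_0\in[0,1]$. It lies in the band because $|\beta|\le2\delta$.

Apply Lemma 2 to $f_0$ with $E=H\setminus R$ and $\lambda=1/(1-\pi)$. The last display gives (i). Condition (ii) holds with equality, by (9) and the independence of the seeds. The resulting forecast is calibrated on $H$. On $R$ it takes values in $J$, so it lies in the band throughout $H$.

**Step E (calibration on the remaining samples).** Apply Lemma 2 again, now with
$$E=G^c\cap\{U_1>\delta\},\qquad R=\{U_1\le\delta\},\qquad\lambda=1/\delta.$$
On $E$, let $f$ be $\hat p$ clipped to $[\delta,1-\delta]$, which lies in the band. Condition (i) holds because $\lambda b_t(y)\ge1$ for these values. By (8) and (6),
$$\lambda\,\mathbb E[b_f(y)1_E]\le\mathbb P(G^c)/\delta\le\delta\nu/2\le\mathbb P(R,Y=y),$$
which gives (ii). On $R\setminus R'$, use the constant $\mathbb P(Y=1\mid R\setminus R')$. The band is $[0,1]$ on $R$, so it contains all these forecasts.

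We have selected a forecast that lies in the band and is calibrated on each of $H$, $E\cup R'$ and $R\setminus R'$. These events partition the probability space, so the system is valid. ∎
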